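# A Short Proof of High Probability Bounds for Non-Convex SGD with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent with momentum (SGDM) converges with high probability on smooth non-convex problems under sub-Weibull gradient noise. The known proof unrolls the momentum, invokes a self-normalized sub-Weibull Freedman inequality, and treats three ranges of the tail parameter separately. We give a short proof from the binomial theorem, a deterministic descent inequality and Markov's inequality. It covers all tail parameters at once, allows larger stepsizes, and needs no bound on the gradients along the trajectory. Under the Polyak-Łojasiewicz condition, the same recursion gives the last-iterate rate $\mathcal O(\log^{2\theta}(1/\delta)/T)$. We also give self-contained proofs of the associated generalization bounds. For the fastest of these, we make explicit a uniqueness hypothesis that the earlier proof also needs.

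## 1 Introduction

SGDM adds a fixed fraction of the previous displacement to each stochastic gradient step (Polyak, 1964). It is a standard method for training non-convex models, and one would like guarantees for a single run even when the noise is heavier than Gaussian. *Sharper Bounds of Non-Convex Stochastic Gradient Descent with Momentum* (Anonymous), which we call **the source**, provides such guarantees for sub-Weibull noise with tail parameter $\theta\ge1/2$. Li et al. (2026) appears to be its published version; our theorem numbers and comments refer to the submission. Its main theorem, Theorem 3.1, bounds the average squared gradient. Its other four theorems build on that analysis.

On the convergence side, Li & Orabona (2020) treat sub-Gaussian noise by unrolling the momentum and rearranging double sums. For SGD without momentum, Madden et al. (2024) reach sub-Weibull noise on Lipschitz objectives by proving a Freedman-type inequality through truncation. The source combines these two arguments, and for $\theta>1/2$ it assumes
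$$\eta_t|\nabla F_S(x_t)|\le G\quad\text{for all }t.\tag{G}$$
The recent analysis of unclipped SGD under still heavier tails by Tong et al. (2026) also uses a Freedman-type inequality and (G). For sub-Gaussian noise there are direct recursions on moment generating functions (Liu et al., 2023; Madden et al., 2024). These stop at $\theta=1/2$, beyond which the squared noise need not have exponential moments.

On the generalization side, the source follows Lei & Tang (2021) and Li & Liu (2022). It bounds the distance travelled by the iterates and quotes uniform convergence results for gradients, including the localized one of Xu & Zeevi (2020). We keep this strategy and prove the estimates it needs.

Our simplification comes from one inequality. If $\Phi\ge0$ is $M$-smooth and $\xi$ is centered and sub-Weibull with scale $K$, then for every integer $p\ge1$,
$$\big(\mathbb E\,\Phi(\xi)^p\big)^{1/p}\le\Phi(0)+15MK^2(\theta p)^{2\theta}.\tag{1}$$
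The case $p=1$ is the usual step of an analysis in expectation. By (1), that analysis runs unchanged in $L^p$, and $p\approx\log(1/\delta)$ gives the high probability bound.

Several ingredients have precedents.

- Bach (2014, Appendix C) expands the $p$-th power of an SGD recursion and cancels the linear term, for convex problems with bounded gradients. Our proof of (1) starts in the same way.
- It ends by comparing binomial coefficients, as in the classical proof of hypercontractivity for even exponents (Bonami, 1970).
- The inequality of Rio (2009) has the additive form of (1) for quadratic $\Phi$. It gives $p^{2\theta+1}$, which would lose a logarithm here.
- Our auxiliary iterate is standard (Ghadimi et al., 2015; Yang et al., 2016). Our Lyapunov function is, up to scaling, that of Liu & Yuan (2022).

The contributions are the following.

1) We prove the main theorem, in a stronger form, without quoting any concentration inequality. **The whole proof consists of Lemma B.1, Lemma B.3 and Section C.1.**

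2) A few more lines give the Polyak-Łojasiewicz (PL) convergence theorem, which has the longest proof in the source.

3) We recover the source's first two generalization theorems, without (G) and with at least one fewer factor of $\log(1/\delta)$.

4) We recover its $\widetilde{\mathcal O}(1/n^2)$ bound when the population minimizer is unique. The source does not state this hypothesis, but the lemma it relies on is false without it (Remark 3.10).

Section 2 fixes the setting. Section 3 states the results, numbered as in the source, and Section 4 concludes. The appendices contain a comparison and all proofs.

## 2 Preliminaries

### 2.1 Notations

Let $f:\mathbb R^d\times\mathcal Z\to[0,\infty)$ be a loss and $S=\{z_1,\dots,z_n\}$ an i.i.d. sample. The population and empirical risks are
$$F(x)=\mathbb E_zf(x;z)<\infty,\qquad F_S(x)=\frac1n\sum_{i=1}^nf(x;z_i).$$

> **Algorithm 1 (SGDM).** Given stepsizes $\eta_t>0$ and $\gamma\in[0,1)$, start from $x_1=m_0=0$. For $t=1,\dots,T$, draw $j_t$ uniformly from $\{1,\dots,n\}$, independently of the past, and set
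> $$m_t=\gamma m_{t-1}+\eta_t\nabla f(x_t;z_{j_t}),\qquad x_{t+1}=x_t-m_t.$$

The algorithm has no projection, so minima are taken over $\mathbb R^d$, and $\mathcal X$ denotes any set containing the iterates. We write $|\cdot|$ for the Euclidean norm and $\|W\|_p=(\mathbb E|W|^p)^{1/p}$. Put
$$F_S^*=\inf F_S,\qquad F^*=\inf F,\qquad \Delta=F_S(0)-F_S^*,\qquad B=\sup_z|\nabla f(0;z)|,$$
and let $x^*$ be a minimizer of $F$ where one is needed. For $\delta\in(0,1)$, set $\ell=\log(e/\delta)$.

As in the source, $\mathcal O(\cdot)$ hides the parameters $L,K,\theta,\gamma,c,t_0,\mu,\mu(S),B,B_*,\Delta$, and no further dependence on $n,d,T,\delta$. The notation $a\asymp b$ means equality up to constant factors.

### 2.2 Assumptions

**Assumption 2.1 (smoothness).** Every $f(\cdot;z)$ is $L$-smooth, that is, has an $L$-Lipschitz gradient.

An $M$-smooth function $h$ that is bounded below satisfies
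$$h(x+v)\le h(x)+\langle\nabla h(x),v\rangle+\tfrac M2|v|^2,\qquad|\nabla h(x)|^2\le2M\big(h(x)-\inf h\big).\tag{2}$$
The second inequality follows from the first with $v=-\nabla h(x)/M$.

**Assumption 2.2 (Bernstein condition).** With $\sigma^2=\mathbb E|\nabla f(x^*;z)|^2$, there is $B_*>0$ such that $\mathbb E|\nabla f(x^*;z)|^k\le\frac12k!\,\sigma^2B_*^{k-2}$ for $2\le k\le n$.

**Assumption 2.3 (PL condition).** A function $h$ is PL with parameter $2\mu$ if $4\mu(h-\inf h)\le|\nabla h|^2$ on $\mathcal X$. Each theorem specifies which risks must satisfy this.

**Assumption 2.4 (noise).** There are $\theta\ge1/2$ and $K>0$ such that, conditionally on $S$ and the past, $\xi_t=\nabla f(x_t;z_{j_t})-\nabla F_S(x_t)$ is $(\theta,K)$-sub-Weibull. For a random vector $\xi$, this means
$$\mathbb E\exp\big((|\xi|/K)^{1/\theta}\big)\le2.\tag{3}$$

**Remark 2.5.** These are the source's assumptions with (G) omitted. The noise is conditionally centered by construction. Its tail enters our bounds only through
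$$\nu_s=15K^2(\theta s)^{2\theta}.$$

## 3 Main Results

Throughout, $x_t$ is generated by Algorithm 1, Assumptions 2.1 and 2.4 hold, and $\delta\in(0,1)$ is arbitrary.

### 3.1 Learning Bounds in the General Non-convex Case

#### 3.1.1 Convergence Bounds

**Theorem 3.1 (main theorem).** *Let $\eta_t=c/\sqrt t$ with $0<c\le(1-\gamma)^2/(8L)$. With probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T|\nabla F_S(x_t)|^2\le\frac4{\sqrt T}\left(\frac{(1-\gamma)\Delta}c+\frac{3cL\nu_\ell\log(eT)}{1-\gamma}\right)=\mathcal O\left(\frac{\ell^{2\theta}\log(eT)}{\sqrt T}\right).$$

**Remark 3.2.** The source requires $c\le(1-\gamma)^3/(4L(3-\gamma))$, which implies our condition. For $\theta\le1$ its rate equals ours. For $\theta>1$ it has the additional term $\ell\log^{\theta-1}(T/\delta)/\sqrt T$. All three of its cases therefore follow, without (G).

#### 3.1.2 Generalization Bounds

**Theorem 3.3.** *Use the stepsizes of Theorem 3.1 and $T\asymp n/d$. With probability at least $1-\delta$,*
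$$\frac1T\sum_{t=1}^T|\nabla F(x_t)|^2=\mathcal O\left(\sqrt{\frac dn}\;\ell^{2\theta+1}\log\Big(e+\frac nd\Big)\right).$$

**Remark 3.4.** The source has $\ell^{2\theta+2}$ here, and a further term when $\theta>1$.

### 3.2 Learning Bounds with the Polyak-Łojasiewicz Condition

#### 3.2.1 Convergence Bounds

**Theorem 3.5.** *Let $F_S$ be PL with parameter $2\mu(S)$, and take*
$$\eta_t=\frac1{\mu(S)(t+t_0)},\qquad t_0\ge\frac{8L}{\mu(S)(1-\gamma)^2}.$$
*With probability at least $1-\delta$,*
$$F_S(x_{T+1})-F_S^*\le2e\left(\frac{t_0^2\Delta}{(T+t_0)^2}+\frac{3L\nu_\ell}{(1-\gamma)^2\mu(S)^2(T+t_0)}\right)=\mathcal O\left(\frac{\ell^{2\theta}}T\right).$$

**Remark 3.6.** The first of the source's four lower bounds on $t_0$ already implies ours. The rates agree at $\theta=1/2$. For $\theta>1/2$ the source has an extra $\sqrt{\log T}$, and its remaining logarithms have total exponent $\theta+3/2$ if $\theta\le1$ and $5\theta/2$ if $\theta>1$. Both exceed $2\theta$.

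#### 3.2.2 Generalization Bounds

**Theorem 3.7.** *In the setting of Theorem 3.5, let $F$ be PL with parameter $2\mu$ and take $T\asymp n$. With probability at least $1-\delta$,*
$$F(x_{T+1})-F^*=\mathcal O\left(\frac{d+\ell}n\,\ell^{2\theta}\log(en)\right).$$

**Remark 3.8.** The source has $\ell^{2\theta+1}$ here, and a further factor when $\theta>1$.

### 3.3 Learning Bounds with the Bernstein Condition

The last result uses uniqueness of $x^*$, in the form
$$2\mu|x-x^*|\le|\nabla F(x)|\qquad(x\in\mathcal X).\tag{4}$$
This holds whenever $F$ has a single minimizer and is PL on $\mathbb R^d$ with parameter $2\mu$ (Karimi et al., 2016). Section C.5 recalls the argument.

**Theorem 3.9.** *In the setting of Theorem 3.5, let $F$ be PL with parameter $2\mu$, and suppose that Assumption 2.2 and (4) hold. Let $\mathcal X$ lie in the ball of radius $R$ about $x^*$, take $T\asymp n^2$, and suppose that*
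$$n\ge\frac{CL^2}{\mu^2}\left(d+\log\frac{8\log(2nR+2)}\delta\right)$$
*for a sufficiently large absolute constant $C$. With probability at least $1-\delta$,*
$$F(x_{T+1})-F^*=\mathcal O\left(\frac{\ell^2+\ell^{2\theta}}{n^2}+\frac{F^*\ell}n\right).$$
*If $F^*=\mathcal O(1/n)$, this is $\mathcal O((\ell^2+\ell^{2\theta})/n^2)$.*

**Remark 3.10.** These rates imply those of the source, but its statement omits (4). Its proof rests on its Lemma B.9, which derives from Xu & Zeevi (2020, Appendix B.3), where the minimizer is unique.

That lemma fails without such a hypothesis. Take $z$ uniform on $\{\pm1\}$ and
$$f(u,v;z)=1+v^2/2-z\sin u\sin v,\qquad x^*=(0,0).$$
Then $F=1+v^2/2$ is PL and $\nabla f(x^*;z)=0$. The lemma would give $|\nabla F|=\mathcal O(\ell/n)$ at every stationary point of $F_S$ within distance $2$ of $x^*$. However, if $\bar z$ is the sample mean, the point with $u=\pi/2$ and $v=\bar z\cos v$ is stationary for $F_S$. There $|\nabla F|\ge|\bar z|/2$, which is typically of order $n^{-1/2}$.

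This example refutes the lemma only. We neither prove nor disprove the source's Theorem 3.9 without (4). The other four theorems do not use (4).

## 4 Conclusions

A centered sub-Weibull perturbation increases the $L^p$ norm of a smooth nonnegative function by at most an additive term of order $p^{2\theta}$. Applying this to one Lyapunov function proves both convergence theorems for SGDM. The division into three tail regimes and the gradient condition (G) are both unnecessary.

## References

Anonymous. Sharper bounds of non-convex stochastic gradient descent with momentum. Submission under double-blind review.

F. Bach. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *JMLR*, 15, 2014. arXiv:1303.6149.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20, 1970.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1, 1967.

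E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

Y. Lei and K. Tang. Learning rates for stochastic gradient descent with nonconvex objectives. *IEEE TPAMI*, 2021.

S. Li and Y. Liu. High probability guarantees for nonconvex stochastic gradient descent with heavy tails. *ICML*, 2022.

S. Li, P. Tang, B. Zhu, and Y. Liu. High probability bounds for non-convex stochastic optimization with momentum. *ICLR*, 2026.

X. Li and F. Orabona. A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294, 2020.

J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022. arXiv:2202.04295.

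Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. Nguyen. High probability convergence of stochastic gradient methods. *ICML*, 2023.

L. Madden, E. Dall'Anese, and S. Becker. High probability convergence bounds for non-convex stochastic gradient descent with sub-Weibull noise. *JMLR*, 25(241), 2024.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4, 1964.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22, 2009.

Q. Tong, M. Ikeda, and R. Kawasumi. High-probability guarantees for SGD under $\beta$-heavy-tailed gradient noise. arXiv:2609.32195, 2026.

Y. Xu and A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186, 2020.

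T. Yang, Q. Lin, and Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

## A Summary of Results

The remarks in Section 3 compare the rates. Table 1 compares the proofs.

**Table 1.** Ingredients of the two proofs.

| Task | Source | This paper |
|---|---|---|
| Momentum | Unrolled recursions and double sums | One descent inequality |
| Linear noise term | Quoted sub-Weibull Freedman inequality | Lemma B.1 |
| Quadratic noise term | Quoted bound for sub-Weibull sums | The same application of Lemma B.1 |
| Tail parameter | Three cases, two of which use (G) | One case |
| PL convergence | Bound on the iterates, weighted double sums, two more Freedman estimates | The same recursion with a contraction factor |
| Generalization | A quoted vector martingale inequality and two quoted uniform convergence results | Corollary B.2 and Lemmas B.4 and B.5, derived from Lemma B.1 |

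## B Preliminaries

For $W\ge0$, Markov's inequality applied to $W^p$ gives
$$\mathbb P\big(W>e\|W\|_p\big)\le e^{-p}\le\delta\qquad\text{for }p=\lceil\log(1/\delta)\rceil\le\ell.\tag{5}$$

### B.1 Sub-Weibull Distribution

**Lemma B.1.** *Let $\Phi:\mathbb R^d\to[0,\infty)$ be $M$-smooth, let $p\ge1$ be an integer, and let $\xi$ be centered with $\mathbb E|\xi|^{2p}<\infty$. Then*
$$\mathbb E\,\Phi(\xi)^p\le\sum_{k=0}^p\binom{2p}{2k}\Phi(0)^{p-k}M^k\,\mathbb E|\xi|^{2k}.\tag{6}$$
*If $\xi$ is $(\theta,K)$-sub-Weibull with $\theta\ge1/2$, then $\|\Phi(\xi)\|_p\le\Phi(0)+M\nu_p$.*

*Proof.* Put $u=\sqrt{\Phi(0)}$, $X=\langle\nabla\Phi(0),\xi\rangle$ and $Y=\sqrt{M/2}\,|\xi|$. By (2),
$$0\le\Phi(\xi)\le u^2+X+Y^2,\qquad|X|\le2uY.$$
Expand $(u^2+X+Y^2)^p$. The term $pu^{2p-2}X$ has mean zero. In every other term, bound $|X|$ by $2uY$. This gives
$$\mathbb E\,\Phi(\xi)^p\le\mathbb E\big[(u+Y)^{2p}-2pu^{2p-1}Y\big]\le\mathbb E\big[(u+Y)^{2p}+(u-Y)^{2p}-u^{2p}\big],$$
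where the second step is the tangent line inequality for $s\mapsto s^{2p}$ at $u$. The odd powers of $Y$ cancel, and $2Y^{2k}\le M^k|\xi|^{2k}$ for $k\ge1$. This proves (6).

Now let $1\le k\le p$. Using $s^q\le(q/e)^qe^s$ with $s=(|\xi|/K)^{1/\theta}$ and $q=2k\theta$, condition (3) gives
$$\mathbb E|\xi|^{2k}\le\big(2K^2(\theta k)^{2\theta}\big)^k.$$
The bounds $(m/j)^j\le\binom mj\le(em/j)^j$ give
$$\binom{2p}{2k}\le\binom pk\Big(\frac{e^2p}k\Big)^k.$$
Since $pk^{2\theta-1}\le p^{2\theta}$ and $2e^2<15$, the $k$-th term of (6) is at most $\binom pk\Phi(0)^{p-k}(M\nu_p)^k$. The whole sum is therefore at most $(\Phi(0)+M\nu_p)^p$. ∎

Suppose that $\Phi$ is determined by the past, $M$ is deterministic, and $\xi$ is centered and sub-Weibull given the past. Applying the lemma conditionally, and then the triangle inequality in $L^p$, gives
$$\|\Phi(\xi)\|_p\le\|\Phi(0)\|_p+M\nu_p.\tag{7}$$

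The next corollary is used only for generalization.

**Corollary B.2.** *Let $\xi_i$ be conditionally $(\theta,K)$-sub-Weibull martingale differences, and let $b_i$ be constants. With probability at least $1-\delta$,*
$$\max_{t\le T}\Big|\sum_{i\le t}b_i\xi_i\Big|^2\le2e\nu_\ell\sum_{i\le T}b_i^2.$$
*In particular, if $\xi_1,\dots,\xi_n$ are independent and centered with $|\xi_i|\le A$, then with probability at least $1-\delta$,*
$$\Big|\frac1n\sum_{i=1}^n\xi_i\Big|\le8A\sqrt{\ell/n}.\tag{8}$$

*Proof.* Let $s_t=\sum_{i\le t}b_i\xi_i$. Applying (7) to $\Phi(\xi)=|s_{t-1}+b_t\xi|^2$ for each $t$ gives $\big\||s_T|^2\big\|_p\le2\nu_p\sum_ib_i^2$. Conclude as in (5), using Doob's maximal inequality for the submartingale $|s_t|^{2p}$. For (8), take $\theta=1/2$, $K^2=A^2/\log2$ and $b_i=1/n$. ∎

### B.2 Auxiliary Lemmas

Define the Lyapunov function
$$V(y,w)=F_S(y)-F_S^*+L|w|^2.$$

**Lemma B.3.** *If $g=\nabla F_S(y+w)$ and $0<aL\le(1-\gamma)/8$, then*
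$$V\big(y-ag,\ \gamma(w+ag)\big)\le V(y,w)-a\Big(\tfrac34|g|^2+4L^2|w|^2\Big).$$

*Proof.* By (2) and $|\nabla F_S(y)-g|\le L|w|$,
$$F_S(y-ag)\le F_S(y)-a|g|^2+aL|w||g|+\tfrac12La^2|g|^2.$$
By convexity of the squared norm,
$$|\gamma(w+ag)|^2\le\gamma|w|^2+\frac{a^2}{1-\gamma}|g|^2.$$
Since $L|w||g|\le\frac1{16}|g|^2+4L^2|w|^2$, the change in $V$ is at most
$$-a\Big(\frac{15}{16}-\frac{aL}2-\frac{aL}{1-\gamma}\Big)|g|^2-L(1-\gamma-4aL)|w|^2.$$
The first bracket is at least $3/4$, and the second is at least $4aL$. ∎

The remaining two lemmas are used only for generalization. The first is a standard chaining argument (Dudley, 1967), with the localization over radii used by Xu & Zeevi (2020). Write $D=\nabla F-\nabla F_S$.

**Lemma B.4.** *Fix $\bar x\in\mathbb R^d$ and $r>0$, independently of $S$. There is an absolute constant $C_0$ such that, with probability at least $1-\delta$, every $x\in\mathbb R^d$ satisfies*
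$$|D(x)-D(\bar x)|\le C_0L\big(r+|x-\bar x|\big)\sqrt{\frac{d+\ell+\log\log(e+|x-\bar x|/r)}n}.$$

*Proof.* First consider the ball of radius $\rho$ about $\bar x$. Let $N_0=\{\bar x\}$. For $k\ge1$, a volume comparison gives a $2^{-k}\rho$-net $N_k$ of the ball with at most $(1+2^{k+1})^d\le5^{kd}$ points. Link each $u\in N_k$ to a nearest $v\in N_{k-1}$, so that $|u-v|\le2^{1-k}\rho$.

The difference $D(u)-D(v)$ is an average of $n$ independent centered vectors of norm at most $2L|u-v|$. By (8), outside an event of probability $\delta e^{-3kd}$,
$$|D(u)-D(v)|\le16L\,2^{1-k}\rho\sqrt{(3kd+\ell)/n}.$$
The failure probabilities of all links sum to at most $\delta\sum_{k\ge1}(5e^{-3})^{kd}\le\delta$. Summing along the links gives
$$|D(x)-D(\bar x)|\le C_1L\rho\sqrt{(d+\ell)/n}$$
on every net, with $C_1$ absolute. By continuity, this holds on the ball.

Apply this with $\rho=2^jr$ and failure probability $\delta/(2j^2)$ for each $j\ge1$. Given $x$, choose the least $j\ge1$ with $2^jr\ge|x-\bar x|$. Then $2^jr\le2(r+|x-\bar x|)$ and $j\le3\log(e+|x-\bar x|/r)$, which gives the claim. ∎

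The second is a vector Bernstein inequality. Assumption 2.2 controls only $n$ moments, so we truncate the hyperbolic cosine used by Pinelis (1994).

**Lemma B.5.** *Under Assumption 2.2, every integer $1\le p\le n/2$ satisfies*
$$\big\||\nabla F_S(x^*)|^2\big\|_p\le8e\Big(\frac{p\sigma^2}n+\frac{2p^2B_*^2}{n^2}\Big).$$

*Proof.* The vectors $X_i=\nabla f(x^*;z_i)$ are independent and centered. Set
$$\lambda^{-2}=4B_*^2+\frac{2n\sigma^2}p,\qquad h(s)=\sum_{q=0}^p\frac{(\lambda|s|)^{2q}}{(2q)!}.$$
Apply (6) with $\Phi(\xi)=|s+\xi|^2$ and $M=2$ to each nonconstant term of $h$. Then
$$\frac{\mathbb E\,h(s+X_i)}{h(s)}\le\sum_{k=0}^p\frac{(2\lambda^2)^k\,\mathbb E|X_i|^{2k}}{(2k)!}\le1+\lambda^2\sigma^2\sum_{k\ge1}(2\lambda^2B_*^2)^{k-1}\le1+\frac pn.$$
Hence $\mathbb E\,h(\sum_iX_i)\le e^p$. Keeping only the last term of $h$ gives $\big\||\sum_iX_i|^2\big\|_p\le e(2p)^2\lambda^{-2}$. Divide by $n^2$. ∎

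## C Proof of Main Results

### C.1 Proof of Theorem 3.1

Fix $S$ and take $p$ as in (5). Up to and including (11), we use only $\eta_t\le(1-\gamma)^2/(8L)$. Put
$$g_t=\nabla F_S(x_t),\qquad a_t=\frac{\eta_t}{1-\gamma},\qquad w_t=\frac\gamma{1-\gamma}m_{t-1},\qquad y_t=x_t-w_t.$$
In these variables, Algorithm 1 reads
$$y_{t+1}=y_t-a_t(g_t+\xi_t),\qquad w_{t+1}=\gamma\big(w_t+a_t(g_t+\xi_t)\big).\tag{9}$$

Let $V_t=V(y_t,w_t)$, so that $V_1=\Delta$. Then $V_{t+1}=\Phi_t(\xi_t)$, where
$$\Phi_t(\xi)=V\Big(y_t-a_t(g_t+\xi),\ \gamma\big(w_t+a_t(g_t+\xi)\big)\Big).$$
The function $\Phi_t$ is nonnegative, $3La_t^2$-smooth, and determined by $j_1,\dots,j_{t-1}$. By Lemma B.3,
$$\Phi_t(0)\le V_t-a_t\Big(\tfrac34|g_t|^2+4L^2|w_t|^2\Big).\tag{10}$$

Let $W_t=V_t+\frac34\sum_{s<t}a_s|g_s|^2$. Apply (7) to the function $\Phi_t+\frac34\sum_{s\le t}a_s|g_s|^2$. Its value at $\xi_t$ is $W_{t+1}$, and by (10) its value at $0$ is at most $W_t$. Therefore
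$$\|W_{t+1}\|_p\le\|W_t\|_p+3L\nu_pa_t^2.$$
Sum over $t$ and apply (5). Since $4e/3<4$, with probability at least $1-\delta$,
$$\sum_{t=1}^Ta_t|g_t|^2\le4\Big(\Delta+3L\nu_\ell\sum_{t=1}^Ta_t^2\Big).\tag{11}$$
For $\eta_t=c/\sqrt t$, we have $a_t\ge c/((1-\gamma)\sqrt T)$ and $\sum_ta_t^2\le c^2\log(eT)/(1-\gamma)^2$. Substituting these proves the theorem. ∎

### C.2 Proof of Theorem 3.3

Since $x_1=y_1=0$ and $x_{t+1}=\gamma x_t+(1-\gamma)y_{t+1}$, each $x_t$ is a convex combination of $y_1,\dots,y_t$. By (9) and Cauchy–Schwarz,
$$\max_{t\le T+1}|x_t|^2\le2\Big(\sum_{t\le T}a_t\Big)\Big(\sum_{t\le T}a_t|g_t|^2\Big)+2\max_{t\le T}\Big|\sum_{s\le t}a_s\xi_s\Big|^2.$$
Apply (11) and Corollary B.2 conditionally on $S$. With probability at least $1-2\delta$,
$$\max_{t\le T+1}|x_t|^2=\mathcal O\Big(\ell^{2\theta}\Big(1+\sum_{t\le T}a_t\Big)\Big(1+\sum_{t\le T}a_t^2\Big)\Big).\tag{12}$$

Suppose the right side is $\mathcal O(r^2)$ for a deterministic $r\ge1$. Use Lemma B.4 with this $r$ and $\bar x=0$, and use (8) to get $|D(0)|\le16B\sqrt{\ell/n}$. With probability at least $1-4\delta$,
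$$\max_{t\le T+1}|D(x_t)|^2=\mathcal O\big(r^2(d+\ell)/n\big).\tag{13}$$

For $\eta_t=c/\sqrt t$ we may take $r^2=\ell^{2\theta}\sqrt T\log(eT)$. Combining $|\nabla F|^2\le2|\nabla F_S|^2+2|D|^2$ with (11) and (13) gives
$$\frac1T\sum_{t=1}^T|\nabla F(x_t)|^2=\mathcal O\left(\ell^{2\theta}\log(eT)\Big(\frac1{\sqrt T}+\frac{\sqrt T(d+\ell)}n\Big)\right).$$
Take $T\asymp n/d$, use $d+\ell\le2d\ell$, and replace $\delta$ by $\delta/4$. ∎

### C.3 Proof of Theorem 3.5

In this proof, write $\mu=\mu(S)$. If $2\mu>L$, then (2) and the PL condition force $F_S=F_S^*$ on $\mathcal X$, and there is nothing to prove. So assume $2\mu\le L$, which gives $t_0\ge16$. The stepsizes satisfy the condition of Section C.1.

By (2) and the PL condition at $x_t$, we have $V_t\le\frac1{4\mu}|g_t|^2+|g_t||w_t|+\frac32L|w_t|^2$. Hence
$$2\mu V_t\le\tfrac34|g_t|^2+(4\mu^2+3\mu L)|w_t|^2\le\tfrac34|g_t|^2+4L^2|w_t|^2.$$
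Since $a_t\ge\eta_t$, (10) gives $\Phi_t(0)\le(1-\frac2{t+t_0})V_t$. By (7),
$$\|V_{t+1}\|_p\le\Big(1-\frac2{t+t_0}\Big)\|V_t\|_p+\frac A{(t+t_0)^2},\qquad A=\frac{3L\nu_p}{(1-\gamma)^2\mu^2}.$$
Multiplying by $(t+t_0)(t+t_0-1)$ and telescoping gives
$$\|V_{T+1}\|_p\le\frac{t_0(t_0-1)\Delta+AT}{(T+t_0)(T+t_0-1)}\le\frac{t_0^2\Delta}{(T+t_0)^2}+\frac A{T+t_0}.$$
Finally, by (2),
$$F_S(x_t)-F_S^*\le F_S(y_t)-F_S^*+\frac{|\nabla F_S(y_t)|^2}{2L}+L|w_t|^2\le2V_t.$$
The theorem follows from (5). ∎

### C.4 Proof of Theorem 3.7

Here $\sum_ta_t=\mathcal O(\log(eT))$ and $\sum_ta_t^2=\mathcal O(1)$. By (12), the bound (13) holds with $r^2=\ell^{2\theta}\log(eT)$. The PL condition for $F$ and (2) give
$$F(x_{T+1})-F^*\le\frac{|D(x_{T+1})|^2}{2\mu}+\frac L\mu\big(F_S(x_{T+1})-F_S^*\big).$$
Insert (13) and Theorem 3.5, take $T\asymp n$, and replace $\delta$ by $\delta/5$. ∎

### C.5 Proof of Theorem 3.9

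Unless $\mathcal X=\{x^*\}$, in which case the claim is trivial, (4) and smoothness give $2\mu\le L$. We use three events, each with failure probability at most $\delta/3$.

First, apply Lemma B.4 with $\bar x=x^*$ and $r=1/n$. Since $3\log(e+nR)\le8\log(2nR+2)$, the sample size condition with $C\ge2C_0^2$ gives, for all $x\in\mathcal X$,
$$|D(x)-D(x^*)|\le\mu\Big(\frac1n+|x-x^*|\Big)\le\frac\mu n+\frac12|\nabla F(x)|.$$
The last step uses (4). As $D(x^*)=-\nabla F_S(x^*)$, it follows that
$$\tfrac12|\nabla F(x)|\le|\nabla F_S(x)|+|\nabla F_S(x^*)|+\mu/n.$$
The PL condition for $F$ then gives
$$F(x_{T+1})-F^*\le\frac3\mu\Big(|\nabla F_S(x_{T+1})|^2+|\nabla F_S(x^*)|^2+\frac{\mu^2}{n^2}\Big).$$

Second, Theorem 3.5 and (2) give $|\nabla F_S(x_{T+1})|^2=\mathcal O(\ell^{2\theta}/n^2)$.

Third, for $C\ge1$ the sample size condition ensures that $p=\lceil\log(3/\delta)\rceil\le n/2$. Also $\sigma^2\le2LF^*$, by (2) and $f\ge0$. Lemma B.5 and (5) therefore give
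$$|\nabla F_S(x^*)|^2=\mathcal O\big(F^*\ell/n+\ell^2/n^2\big).$$
Together, the three estimates prove the theorem. ∎

It remains to justify the sentence after (4). Let $F$ be PL on $\mathbb R^d$ with parameter $2\mu$, and run the gradient flow $\dot u=-\nabla F(u)$ from $x$. Then $F(u)-F^*$ decays at least exponentially, and while it is positive,
$$\frac{d}{ds}\sqrt{F(u)-F^*}=-\frac{|\nabla F(u)|^2}{2\sqrt{F(u)-F^*}}\le-\sqrt\mu\,|\dot u|.$$
The flow therefore has length at most $\sqrt{(F(x)-F^*)/\mu}\le|\nabla F(x)|/(2\mu)$ and converges to a minimizer. If $x^*$ is the only minimizer, this gives (4).
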